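\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\EW}{\mathbb{E}_W}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title{\bf On high-dimensional classification by generalized Bayesian logistic regression with an untuned Student prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk bounds for logistic regression with a Student prior take the scale of the prior to be tiny, so that the prior is nearly sparse. We ask what happens when the scale is left fixed, or sent to infinity. We consider a well-conditioned Gaussian design in dimension $d\gg n$, with noisy labels generated from an $s$-sparse direction. A posterior draw is then inconsistent: its angle with the true direction has an explicit positive limit. The posterior mean nevertheless has misclassification excess risk of order at most $s\log(ed/s)/n+n/d$, at any fixed scale and any fixed fractional power of the likelihood, if the prior has more than four degrees of freedom. This is the minimax rate when $d\ge n^2$. At infinite scale the mean fits every noisy training label, and no linear classifier with this property has a better rate. With three degrees of freedom the mean is minimax when $d\ge n^{3+\epsilon}$.
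\end{abstract}

\section{Introduction}

In classification with many more predictors $d$ than observations $n$, a hyperplane can usually separate the training sample whatever the labels are. Methods with optimal risk over $s$-sparse classifiers are designed to prevent this. Penalized logistic regression does so through a penalty of carefully chosen size \cite{AG}.

In the Bayesian approach the same role falls to the prior. Mai \cite{Mai} studies the fractional posterior \cite{BPY,AR} under the Student prior $\prod_j(\tau^2+\theta_j^2)^{-2}$ of \cite{DT}, and bounds the misclassification excess risk of a posterior draw. The scale there is $\tau=1/(n\sqrt d)$, which makes a typical prior draw negligible. In applied logistic regression, however, Student priors are commonly given a fixed scale of order one \cite{Gelman,GLM}. A prior draw then has norm of order at least $\sqrt d$, and the linear predictor is large enough to fit the noise.

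We ask whether the small scale is needed for classification. We show that, in a Gaussian design, posterior draws fail at large scale while the posterior mean does not. The mean finds the sparse direction at the rate
\[
\frac{s\log(ed/s)}{n}+\frac nd
\]
when the prior has $\nu>4$ degrees of freedom. Nothing has to be tuned to $n$, $d$, $s$ or the noise level. For $2<\nu\le4$, which covers the prior of \cite{Mai}, we obtain the same bound with a smaller power of $n/d$.

At $\tau=\infty$ the posterior is the prior conditioned on zero training error, and its mean is a Bayes point in the spirit of \cite{HGC}. Our result is then a statement of benign overfitting \cite{BLLT}. The closest earlier results concern maximum margin classifiers under isotropic Gaussian design. For the $\ell_1$ margin the squared angular error is of order $1/\log(d/n)$ \cite{SDY}. For the $\ell_p$ margin, Donhauser et al.\ \cite{DRSY} come within logarithmic factors of the optimal rate, for a $1$-sparse truth and a value of $p$ suited to the growth of $d$. Our bound has no extra logarithm, holds for every sparsity level, and allows correlated predictors. In regression, an optimal interpolator can be built by adding a minimum norm correction to a regularized estimator \cite{MVSS}. The Student prior needs no regularized first stage. Overfitting by randomized Bayesian classifiers is known in other settings \cite{ZOS}, and the risk of typical separating hyperplanes is studied in \cite{CE}.

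The proof compares the marginal likelihood with that of a one-parameter probit model. The view of many weak predictors as a source of noise comes from the work on benign overfitting. Our other tools are the variational inequality of PAC-Bayesian theory, and first and second moments over the design, as in the analysis of the perceptron \cite{Talagrand}. These moments alone cannot tell diffuse noise from a large coefficient on an irrelevant predictor, which a heavy-tailed prior makes cheap. The main work is to separate the two.

Section \ref{sc_model} describes the model and the prior. Section \ref{sc_conc} locates posterior draws and the posterior mean. Section \ref{sc_class} gives misclassification bounds and matching lower bounds, and Section \ref{sc_disc} discusses what remains open. Proofs are in Appendix \ref{sc_proofs}.

\section{Model and method}\label{sc_model}
\subsection{Notations and definitions}

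We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma(t)=1/(1+e^{-t})$, and $\phi,\Phi$ for the standard normal density and distribution function.

\begin{asm}\label{as_design}
$X\sim\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.
\end{asm}

\begin{asm}\label{as_label}
$\Prob(Y=1\mid X)=g(u^\top X)$, where $u^\top\Sigma u=1$ and $u$ has $s$ nonzero entries. The variable $W=Yu^\top X$ satisfies $\E W>0$ and $\Prob(W<0)>0$.
\end{asm}

The logistic model with parameter $\theta_0\ne0$ is the case $g(t)=\sigma(Bt)$, $u=\theta_0/B$, where $B^2=\theta_0^\top\Sigma\theta_0$. The method uses none of $\Sigma$, $g$ and $s$.

The classifier $\eta_\theta(x)={\rm sign}(\theta^\top x)$ depends only on the direction of $\theta$. We measure its error by the angle
\[
\varphi(\theta)=\arccos\frac{u^\top\Sigma\theta}{\sqrt{\theta^\top\Sigma\theta}},
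\]
with a right angle assigned to $\theta=0$. Put
\begin{equation}\label{eq_kappa}
\kappa^*=\arg\max_{\kappa\in\mathbb R}\E\log\Phi(\kappa W),\qquad \varphi^*={\rm arccot}\,\kappa^* .
\end{equation}
The function maximized is strictly concave. By Assumption \ref{as_label}, it has positive slope at $0$ and tends to $-\infty$ at $+\infty$. So $0<\kappa^*<\infty$, and $\varphi^*$ is a nonzero acute angle.

\subsection{Prior specification}

For $\nu>2$, $\tau>0$ and $\alpha\in(0,1]$, the fractional posterior is
\begin{equation}\label{eq_post}
\pi_{n,\alpha}({\rm d}\theta)\propto\prod_{i=1}^n\sigma(Y_iX_i^\top\theta)^\alpha\prod_{j=1}^d(\tau^2+\theta_j^2)^{-(\nu+1)/2}\dd\theta ,
\end{equation}
and $\hat\theta=\int\theta\,\pi_{n,\alpha}({\rm d}\theta)$ is its mean. The prior of \cite{Mai} has $\nu=3$ and is restricted to a large $\ell_1$ ball. We impose no such restriction.

We also allow $\tau=\infty$. In that case $\pi_{n,\alpha}$ is the limit law of $\theta/\tau$, namely the prior of scale one conditioned on the cone $\{\theta:Y_iX_i^\top\theta>0\text{ for all }i\}$. This cone is almost surely nonempty. It is convex, so $\eta_{\hat\theta}$ has zero training error.

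\section{Concentration results}\label{sc_conc}

Fix $\beta\in(0,1]$ with $\beta<\nu/2-1$, and put
\[
\varepsilon_n=\frac{s\log(ed/s)}{n}+\Big(\frac nd\Big)^{\beta}+\frac1{\alpha\tau\sqrt d}.
\]
Throughout, $c$ and $C$ are positive constants that depend only on $K$, $g$, $\nu$ and $\beta$.

\subsection{Results on posterior draws}

\begin{thm}\label{thm_draw}
Under Assumptions \ref{as_design} and \ref{as_label}, for all $\alpha\in(0,1]$ and $\tau\in(0,\infty]$,
\[
\E\int(\varphi(\theta)-\varphi^*)^2\,\pi_{n,\alpha}({\rm d}\theta)\le C\varepsilon_n .
\]
\end{thm}

Thus, when $\varepsilon_n\to0$, the posterior concentrates at a fixed positive angle from the truth. The angle does not depend on $\alpha$, so a fixed amount of tempering does not help.

\begin{rmk}
Here is the informal reason for \eqref{eq_kappa}. The many small coordinates of $\theta$ add nearly independent Gaussian terms of size $\tau\sqrt d$ to the $n$ linear predictors. They act as the latent noise of a probit model. The heavy tails let $s$ coordinates grow to the same total size, at a cost of order $s\log(ed/s)$ in log prior mass. The posterior therefore performs a sparse probit regression, and each draw carries its own copy of the latent noise.
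\end{rmk}

\subsection{Results on the mean estimator}

Our main result is that averaging removes this noise.

\begin{thm}\label{thm_mean}
Under Assumptions \ref{as_design} and \ref{as_label}, for all $\alpha\in(0,1]$ and $\tau\in(0,\infty]$,
\[
\E\,\varphi(\hat\theta)^2\le C\varepsilon_n .
\]
\end{thm}

Since $2/\sqrt d\le1/n+n/d$, the last term of $\varepsilon_n$ is absorbed by the others whenever $\alpha\tau$ is bounded below.

\begin{cor}\label{cor_rate}
In Theorem \ref{thm_mean}, let $\alpha\tau\ge\tau_0>0$, and let $C$ depend also on $\tau_0$. If $\nu>4$, then
\[
\E\,\varphi(\hat\theta)^2\le C\Big(\frac{s\log(ed/s)}n+\frac nd\Big).
\]
If $\nu=3$ and $d\ge n^{3+\epsilon}$, the choice $\beta=1/(2+\epsilon)$ gives $\E\,\varphi(\hat\theta)^2\le Cs\log(ed/s)/n$.
\end{cor}

\begin{rmk}
A Gaussian prior behaves very differently. Take $\Sigma=I$ and the prior $\mathcal N(0,\tau^2I)$, with any $\tau$. The posterior mean lies in the span of $X_1,\dots,X_n$, so $\E\cos^2\varphi(\hat\theta)\le n/d$. It is asymptotically orthogonal to the truth when $d/n\to\infty$.
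\end{rmk}

\subsection*{Result in the misspecified case}

Neither theorem requires the logistic link to be correct. Assumption \ref{as_label} covers probit labels, and also labels ${\rm sign}(u^\top X)$ flipped with a constant probability in $(0,1/2)$. No approximation term appears. In fixed dimension, the robustness of the fitted direction to the link under Gaussian design is classical \cite{LD}.

\section{Misclassification excess risk bounds}\label{sc_class}

In this section the logistic model holds: $g(t)=\sigma(Bt)$ with $B>0$ fixed. Let $R(\eta)=\Prob(Y\ne\eta(X))$, computed on a new observation. The Bayes classifier is $\eta^*=\eta_u$, and $\mathcal E(\tilde\eta,\eta^*)=\E R(\tilde\eta)-R(\eta^*)$ is the excess risk of a classifier $\tilde\eta$ built from the data.

\begin{thm}\label{thm_class}
Under Assumption \ref{as_design}, for all $\alpha\in(0,1]$ and $\tau\in(0,\infty]$,
\[
\mathcal E(\eta_{\hat\theta},\eta^*)\le C\varepsilon_n .
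\]
On the other hand, the number $R^\circ=\E\Phi(-\kappa^*W)$ is strictly larger than $R(\eta^*)$, and
\[
\E\int|R(\eta_\theta)-R^\circ|\,\pi_{n,\alpha}({\rm d}\theta)\le C\sqrt{\varepsilon_n}.
\]
\end{thm}

The next two lower bounds are known in substance. The first is a standard use of Fano's inequality, and the second is due to \cite{DRSY} for $\Sigma=I$. We include proofs for our setting.

\begin{thm}\label{thm_lower}
Fix $\Sigma$ as in Assumption \ref{as_design}.
\begin{enumerate}
\item[(i)] If $2\le s\le d/8$, then for every classifier $\tilde\eta$ there is an $s$-sparse $u$ with $\mathcal E(\tilde\eta,\eta^*)\ge c\min\{1,s\log(ed/s)/n\}$.
\item[(ii)] If an estimator satisfies $Y_iX_i^\top\tilde\theta>0$ for all $i$ almost surely, then $\mathcal E(\eta_{\tilde\theta},\eta^*)\ge cn/d$ for every $u$.
\end{enumerate}
\end{thm}

\begin{rmk}
Let $\nu>4$, $\alpha\tau\ge\tau_0$ and $2\le s\le d/8$. Then $\eta_{\hat\theta}$ is minimax among all classifiers as soon as $d\,s\log(ed/s)\ge n^2$. For $\tau=\infty$ it is minimax among interpolating linear classifiers for every $d\ge n$.
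\end{rmk}

\begin{rmk}
The bounds of \cite{Mai} need only a second moment of the design, which is much weaker than Assumption \ref{as_design}. For a Gaussian design, however, their rate contains the term $\E\|X\|/n\asymp\sqrt d/n$. They are therefore uninformative when $d\ge n^2$.
\end{rmk}

\section{Discussion and Conclusion}\label{sc_disc}

A classifier ignores the length of its coefficient vector. For this reason polynomial tails are enough to find a sparse direction, even when the prior is not concentrated near zero. The overfitting caused by a large scale is visible in each posterior draw and almost cancels in the mean.

Several questions remain. We have not shown that the exponent $\nu/2-1$ is sharp for $2<\nu<4$. We do not treat $\nu\le2$, which includes the Cauchy prior, or scales with $\tau\sqrt d$ of order one. Gaussianity of the design is used throughout, and the constants are not uniform in the signal strength $B$. We make no claim about the cost of computing $\hat\theta$.

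\appendix
\section{Proofs}\label{sc_proofs}

The losses in Theorems \ref{thm_draw} and \ref{thm_mean} are bounded. In proving them and the lemmas, we may therefore assume that $\varepsilon_n$ is below a small constant, chosen last. Then $n$, $n/s$ and $d/n$ are as large as we wish. Put $\delta=(n/d)^\beta$ and $\ell=\log(d/n)$.

The function $m=\phi/\Phi=(\log\Phi)'$ is positive and satisfies $-1<m'<0$. Hence
\begin{equation}\label{eq_mills}
m(h)\le1+|h|,\qquad-\log\Phi(h)\le(1+|h|)^2 .
\end{equation}

\paragraph{Rescaling.}
Let $r=\tau\sqrt{d/(\nu-2)}$ and $v=\theta/r$. This does not change angles. Under the prior $\pi$ of $v$, the coordinates are independent with density $c_\nu\sqrt d\,(1+dv_j^2/(\nu-2))^{-(\nu+1)/2}$. Equivalently, $v_j\sim\mathcal N(0,\lambda_j)$ with $d\lambda_j\sim(\nu-2)/\chi^2_\nu$. In particular $\int\|v\|^2\dd\pi=1$. The posterior is ${\rm d}\Pi=L\dd\pi/Z$, where
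\[
L(v)=\prod_if(Y_iX_i^\top v),\qquad f(t)=\sigma(rt)^\alpha,\qquad Z=\int L\dd\pi .
\]
With $\zeta=1/(\alpha r)\le C\varepsilon_n$,
\begin{equation}\label{eq_f}
f(t)\le\min(1,e^{t/\zeta})\ \text{ for all }t,\qquad-\log f(t)\le e^{-t/\zeta}\ \text{ for }t>0 .
\end{equation}
For $\tau=\infty$ we use the same $\pi$, with $f(t)=\one\{t>0\}$ and $\zeta=0$.

\paragraph{Geometry.}
Let $S$ be the support of $u$ and $\Sigma_0=\Sigma-\Sigma uu^\top\Sigma$. Define
\[
a(v)=u^\top\Sigma v,\qquad\langle v,v'\rangle=v^\top\Sigma_0v',\qquad\rho(v)=\langle v,v\rangle^{1/2},\qquad\kappa(v)=\frac{a(v)}{\rho(v)}=\cot\varphi(v).
\]
Then $\|v-a(v)u\|/\sqrt K\le\rho(v)\le\sqrt K\|v\|$. With $W_i=Y_iu^\top X_i$ we have
\[
Y_iX_i^\top v=a(v)W_i+G_i^\top v,
\]
where the $G_i=Y_iX_i-W_i\Sigma u$ are independent $\mathcal N(0,\Sigma_0)$ vectors, independent of $W_1,\dots,W_n$. We write $\EW$ for expectation conditional on $W_1,\dots,W_n$.

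Split $v=b+z$ into a bulk and spikes, where
\[
b_j=v_j\one\{j\notin S,\ |v_j|\le t_0\},\qquad t_0=(n\ell)^{-1/2}.
\]
Let $k(v)$ be the number of $j\notin S$ with $|v_j|>t_0$. Since $u$ vanishes outside $S$,
\begin{equation}\label{eq_rho}
\rho(v)\ge\|b\|/\sqrt K,\qquad\rho(z)\le\rho(v)+\sqrt K\|b\|\le(1+K)\rho(v).
\end{equation}
Put $\omega(v)=\rho(z)^2/\rho(v)^2$ and $y(z,b)=\langle z,b\rangle/\rho(z)$, with $0/0=0$. Our basic loss is
\[
D(v)=\begin{cases}\min\{1,(\kappa(v)-\kappa^*)^2+\omega(v)\}&\text{if }1/2\le\|b\|\le2,\\1&\text{otherwise.}\end{cases}
\]

\paragraph{A good event.}
Let $\Xi=\sum_iW_im(\kappa^*W_i)$ and $T=n\varepsilon_n+\Xi^2/n\ge1$. By \eqref{eq_kappa} the terms of $\Xi$ are centered, so $\E T\le Cn\varepsilon_n$. Let
\[
\chi(w)=\min_{|\kappa-\kappa^*|\le1}\min\{-w^2m'(\kappa w)/4,\ m(\kappa w)\},\qquad c_1=\tfrac12\E\chi(W)\in(0,1).
\]
Let $\Omega$ be the event on which
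\[
\sum_i(1+|W_i|)^3\le2n\E(1+|W|)^3,\qquad\sum_i\chi(W_i)\ge c_1n,\qquad T\le c_0n,
\]
where the constant $c_0$ is fixed in Lemma \ref{lm_upper}. The inequalities of Chebyshev and Markov give $\Prob(\Omega^c)\le C\varepsilon_n$. On $\Omega$, by \eqref{eq_mills}, the probit likelihood
\[
M=\prod_i\Phi(\kappa^*W_i)
\]
is at least $e^{-Cn}$.

Finally, let $V=\sum_iG_i$ and $\Gamma=\sum_j(V_j^2/(Kn)-4\ell)_+$. Each $V_j$ is centered normal with variance at most $Kn$, so
\begin{equation}\label{eq_Gamma}
\EW\Gamma\le d\int_{4\ell}^\infty e^{-x/2}\dd x=2n^2/d\le2T .
\end{equation}

\subsection{Proofs of Section \ref{sc_conc}}

It is enough to bound the conditional expectation of each loss by $CT/n$ on $\Omega$. We use the lemmas of Section \ref{sc_lemmas}.

\begin{proof}[\bf Proof of Theorem \ref{thm_draw}]
Let $c_3=\min(c_2,1/3)$, with $c_2$ from Lemma \ref{lm_upper}, and put
\[
Z_1=\int(1+\|v\|)e^{c_3nD(v)}L(v)\dd\pi,\qquad\Delta=\log(Z_1/Z)\ge0 .
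\]
By Cauchy--Schwarz and Lemma \ref{lm_prior}(b), the set $\{\|b\|<1/2\}$ contributes at most $2e^{n/3-cd}\le M$ to $Z_1$. On its complement we apply \eqref{eq_ann2}, and obtain
\[
\frac{\EW[Z_1e^{-\Gamma}]}M\le1+e^{CT}\int(1+\|v\|)\;e^{\frac n3\one\{\|b\|>2\}}\;e^{\gamma\ell k(v)}\;e^{Cny(z,b)^2}\dd\pi\le e^{CT}.
\]
The last step is H\"older's inequality with exponents $(2,6,6,6)$ and Lemma \ref{lm_prior}(a)--(c). Now
\[
\Delta=\log(Z_1e^{-\Gamma}/M)+\Gamma+\log(M/Z).
\]
Jensen's inequality, \eqref{eq_Gamma} and Lemma \ref{lm_lower} bound the expectation of each term by $CT$. Jensen's inequality also gives $c_3n\int D\dd\Pi\le\Delta$. Hence
\begin{equation}\label{eq_D}
\EW\Delta\le CT,\qquad\EW\int D\dd\Pi\le CT/n .
\end{equation}
Since arccot is $1$-Lipschitz, $(\varphi(v)-\varphi^*)^2\le10D(v)$, and the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_mean}]
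Let $D_0=\min(1,\kappa^{*2})/4$ and $\mathcal G=\{v:D(v)<D_0\}$. For $v\in\mathcal G$ we have $1/2\le\|b\|\le2$, $\kappa(v)\ge\kappa^*/2$ and $\rho(z)\le\rho(v)/2$. The last inequality gives $\rho(v)\le2\rho(b)$. With \eqref{eq_rho}, this yields
\begin{equation}\label{eq_G}
\frac1{2\sqrt K}\le\rho(v)\le4\sqrt K,\qquad a(v)\ge\frac{\kappa^*}{4\sqrt K},\qquad\rho(z)^2\le16KD(v).
\end{equation}

\emph{Step 1: the errors of two independent draws are nearly orthogonal.}
We use Nelson's hypercontractive inequality \cite{Nelson} in its two-function form. If $\xi,\xi'$ are jointly standard normal with correlation $q$, then $\E[f_1(\xi)f_2(\xi')]\le\|f_1\|_{1+|q|}\|f_2\|_{1+|q|}$, with Gaussian $L^p$ norms. For functions with values in $[0,1]$, the right side is at most $(\E f_1\,\E f_2)^{1/(1+|q|)}$.

Fix $v,v'\in\mathcal G$ and apply this to each observation, with $q=\langle v,v'\rangle/(\rho(v)\rho(v'))$. By \eqref{eq_ann1}, \eqref{eq_G} and $M\ge e^{-Cn}$, there is a constant $A>1$ such that
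\begin{equation}\label{eq_two}
\EW[L(v)L(v')]\le(M^2e^{CT})^{1/(1+|q|)}\le M^{2-2|q|}e^{CT}\le M^2e^{CT+(A-1)n|\langle v,v'\rangle|}.
\end{equation}
Expanding $\langle b+z,b'+z'\rangle$ and using \eqref{eq_G},
\begin{equation}\label{eq_split}
|\langle v,v'\rangle|\le|\langle b,b'\rangle|+y(z,b')^2+y(z',b)^2+16K(D(v)+D(v')).
\end{equation}
Define $\Psi=n|\langle v,v'\rangle|-16KAn(D(v)+D(v'))$ on $\mathcal G^2$ and $\Psi=0$ elsewhere. Let $Z_2=\iint_{\mathcal G^2}e^\Psi L(v)L(v')\dd\pi\dd\pi$. By \eqref{eq_two} and \eqref{eq_split}, followed by H\"older's inequality and Lemma \ref{lm_prior}(c)--(d),
\[
\frac{\EW Z_2}{M^2}\le e^{CT}\iint e^{An\{|\langle b,b'\rangle|+y(z,b')^2+y(z',b)^2\}}\dd\pi\dd\pi\le e^{CT}.
\]
Jensen's inequality gives
\[
\iint\Psi\dd\Pi\dd\Pi\le\log\Big(1+\frac{Z_2}{Z^2}\Big)\le\log\Big(1+\frac{Z_2}{M^2}\Big)+2\log_+\frac MZ .
\]
We have $\log_+(M/Z)\le\log(M/Z)+\log(1+Z/M)$, and $\EW Z\le Me^{CT}$ by \eqref{eq_ann1} and Lemma \ref{lm_prior}(b). By Lemma \ref{lm_lower}, the right side of the last display therefore has expectation at most $CT$. Together with \eqref{eq_D}, this proves
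\begin{equation}\label{eq_overlap}
\EW\iint_{\mathcal G^2}|\langle v,v'\rangle|\dd\Pi\dd\Pi\le CT/n .
\end{equation}

\emph{Step 2: the mean.}
By \eqref{eq_D}, the event $\{\Delta\le c_3D_0n/2\}$ fails with conditional probability at most $CT/n$. On this event,
\[
\int_{\mathcal G^c}(1+\|v\|)\dd\Pi\le e^{\Delta-c_3D_0n}\le e^{-cn}.
\]
Split $\hat v=\int v\dd\Pi$ into the integrals over $\mathcal G$ and $\mathcal G^c$. By \eqref{eq_G} and the last display, $a(\hat v)\ge c$ and
\[
\rho(\hat v)^2\le2\iint_{\mathcal G^2}\langle v,v'\rangle\dd\Pi\dd\Pi+2Ke^{-2cn}.
\]
Since $\varphi(\hat v)\le\tan\varphi(\hat v)=\rho(\hat v)/a(\hat v)$, the theorem follows from \eqref{eq_overlap}.
\end{proof}

\subsection{Lemmas}\label{sc_lemmas}

Put $\gamma=\min\{1,(\nu/2-1-\beta)/12\}$.

\begin{lemma}\label{lm_prior}
Fix $A>0$, and let $v=b+z$ and $v'=b'+z'$ be independent with law $\pi$. If $d/n$ is large enough in terms of $A,K,\nu,\beta$, then
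\begin{enumerate}
\item[(a)] $\E e^{6\gamma\ell k(v)}\le e^{n\delta}$;
\item[(b)] $\Prob(\|b\|<1/2)\le e^{-cd}$ and $\Prob(\|b\|>2)\le e^{-2n}$;
\item[(c)] $\E e^{Any(z,b)^2}\le2$ and $\E e^{Any(z',b)^2}\le2$;
\item[(d)] $\E e^{An|\langle b,b'\rangle|}\le2e^{CA^2n\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Prob(|v_j|>t_0)\le C(n\ell/d)^{\nu/2}$. The logarithm of the expectation is thus at most $Cn\ell^{\nu/2}(n/d)^{\nu/2-1-6\gamma}$, and $\nu/2-1-6\gamma>\beta$.

(b) Choose a constant $C'$ with $\E[dv_j^2\one\{dv_j^2\le C'\}]\ge0.9$. As $dt_0^2\ge C'$, we have $b_j^2\ge v_j^2\one\{dv_j^2\le C'\}$ for at least $d/2$ indices. Hoeffding's inequality gives the first bound. For the second, $nb_j^2\le1$ and $e^x\le1+2x$ on $[0,1]$ give $\E e^{n\|b\|^2}\le e^{2n}$.

(c) Given $z$, $z'$ and the $|b_j|$, the signs of the $b_j$ are independent and uniform. We have $y(z,b)=w^\top b$ with $w=\Sigma_0z/\rho(z)$ and $\|w\|^2\le K$. So $y(z,b)$ is conditionally sub-Gaussian with variance proxy $Kt_0^2=K/(n\ell)$. The bound holds once $\ell\ge4AK$. The same argument applies to $z'$.

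(d) Given all absolute values, $\langle b,b'\rangle$ is a bilinear form in two independent sign vectors. Its matrix $\Upsilon$ has entries $|b_j|(\Sigma_0)_{jl}|b'_l|$. The rows of $\Sigma_0$ have norm at most $K$, so
\[
\|\Upsilon\|\le Kt_0^2,\qquad\|\Upsilon\|_F^2\le\frac{K^2}2\sum_j(b_j^4+b_j'^4).
\]
Replacing signs by standard normals can only increase the moment generating function, because $\cosh x\le e^{x^2/2}$. For $\ell\ge2AK$, the conditional expectation of $e^{\pm An\langle b,b'\rangle}$ is therefore at most
\[
\det(I-A^2n^2\Upsilon^\top\Upsilon)^{-1/2}\le\exp(A^2n^2\|\Upsilon\|_F^2).
\]
Now $A^2K^2n^2b_j^4\le1$. Since $2+2\beta<\nu$ and $\beta\le1$, we also have $\E b_j^4\le t_0^{2-2\beta}\E|v_j|^{2+2\beta}\le C\delta/(nd)$. Using $e^x\le1+2x$ for each coordinate completes the proof.
\end{proof}

\begin{lemma}\label{lm_matrix}
Let $p_j\ge0$ be finitely many weights with sum one, at least $d/4$ of which are at least $c/d$. Let $H=\sum_jp_jN_jN_j^\top$, with independent $N_j\sim\mathcal N(0,I_n)$. Then $\E\log\det H\le0$, and $\E H^{-1}=\varkappa I_n$ with $\varkappa\le1+Cn\sum_jp_j^2$.
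\end{lemma}

\begin{proof}
The first claim is Jensen's inequality, and $\E H^{-1}$ is a multiple of $I_n$ by rotation invariance. The matrix $H_j=H-p_jN_jN_j^\top$ dominates $c/d$ times a standard Wishart matrix with $d'\ge d/5$ degrees of freedom. The diagonal entries of the inverse of that matrix have law $1/\chi^2_{d'-n+1}$. Hence $\E(\tr H_j^{-1})^2\le Cn^2$.

Let $q_j=N_j^\top H_j^{-1}N_j$. Then $\E q_j=\E\tr H_j^{-1}\ge n\varkappa$ and $\E q_j^2\le3\E(\tr H_j^{-1})^2\le Cn^2$. By the Sherman--Morrison formula,
\[
n=\tr(H^{-1}H)=\sum_j\frac{p_jq_j}{1+p_jq_j}\ge\sum_jp_jq_j-\sum_jp_j^2q_j^2 .
\]
Taking expectations gives the bound on $\varkappa$.
\end{proof}

\begin{lemma}\label{lm_lower}
On $\Omega$, $\EW\log(M/Z)\le Cn\varepsilon_n$.
\end{lemma}

\begin{proof}
Let $J=S^c$ and $P=\Sigma_{SS}^{-1}\Sigma_{SJ}$, so that $\|P\|\le K^2$. Let $N$ be the matrix with rows $Y_i(X_{i,J}-P^\top X_{i,S})^\top$. It is independent of $(X_{i,S},Y_i)_{i\le n}$. Its rows are independent $\mathcal N(0,\bar\Sigma)$, and the Schur complement $\bar\Sigma$ has eigenvalues in $[1/K,K]$. Moreover,
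\[
Y_iX_i^\top v=Y_iX_{i,S}^\top(v_S+Pv_J)+(Nv_J)_i .
\]

\emph{Step 1: typical variances.} Let $\mathcal A$ be the set of $\lambda=(\lambda_j)_{j\in J}$ with
\[
\max_j\lambda_j\le\frac1n,\qquad\sum_j\lambda_j\le8,\qquad\sum_j\lambda_j^2\le\frac{C\delta}n,\qquad\#\Big\{j:\lambda_j\ge\frac cd\Big\}\ge\frac d4 .
\]
Since $\E(d\lambda_j)^{1+\beta}\le C$, we have $\Prob(\lambda_j>1/n)\le C(n/d)^{1+\beta}$. The first condition thus has prior probability at least $e^{-Cn\delta}$. Given that condition, the $\lambda_j$ are independent, with $\E\lambda_j\le1/d$ and $\E\lambda_j^2\le C\delta/(nd)$. By the inequalities of Markov and Hoeffding, the other three then hold with probability at least $1/2$, for suitable $c$ and $C$. So $\pi(\mathcal A)\ge\frac12e^{-Cn\delta}$.

For $\lambda\in\mathcal A$, put $\Lambda={\rm diag}(\lambda)$, $\varsigma^2=\tr(\Lambda\bar\Sigma)\in[c,C]$ and $H=N\Lambda N^\top/\varsigma^2$. Under the prior, given $\lambda$ and the data, $Nv_J/\varsigma\sim\mathcal N(0,H)$. As a random matrix, $H$ has the law in Lemma \ref{lm_matrix}, where the $p_j$ are the eigenvalues of $\bar\Sigma^{1/2}\Lambda\bar\Sigma^{1/2}/\varsigma^2$. After ordering, these are within constant factors of the $\lambda_j$. Hence $\varkappa\le1+C\delta$.

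\emph{Step 2: a trial distribution.} Given the data, generate $(\lambda,v)$ as follows.
\begin{enumerate}
\item Draw $\lambda$ from its prior conditioned on $\mathcal A$.
\item Draw $\vartheta$ uniformly from $\kappa^*u_S+[-n^{-1/2},n^{-1/2}]^S$, and put $h_i=Y_iX_{i,S}^\top\vartheta$.
\item Draw independent standard normals $\xi_i$ conditioned on $\xi_i>-h_i$.
\item Draw $v_J\sim\mathcal N(0,\Lambda)$ conditioned on $Nv_J=\varsigma\xi$, and put $v_S=\varsigma\vartheta-Pv_J$.
\end{enumerate}
Then $Y_iX_i^\top v=\varsigma(h_i+\xi_i)>0$. Write $\phi_H$ for the $\mathcal N(0,H)$ density and $\pi_S$ for the prior density of $v_S$. On its support, the resulting law $\varrho$ has density
\[
\frac{{\rm d}\varrho}{{\rm d}\pi}=\frac1{\pi(\mathcal A)}\cdot\frac{(\sqrt n/(2\varsigma))^s}{\pi_S(v_S)}\cdot\frac{\phi_I(\xi)}{\phi_H(\xi)\prod_i\Phi(h_i)}.
\]
By Jensen's inequality, $\log Z\ge\int(\log L-\log\frac{{\rm d}\varrho}{{\rm d}\pi})\dd\varrho$. Let $\bar\E$ denote integration under $\varrho$ followed by $\EW$. We obtain
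\begin{multline}\label{eq_var}
\EW\log Z\ge\log\pi(\mathcal A)+\bar\E\sum_i\log\Phi(h_i)+\bar\E\sum_i\log f(\varsigma(h_i+\xi_i))\\
+\bar\E\log\frac{\phi_H(\xi)}{\phi_I(\xi)}+\bar\E\log\Big[\Big(\frac{2\varsigma}{\sqrt n}\Big)^s\pi_S(v_S)\Big].
\end{multline}

\emph{Step 3: the four expectations.} Under $\bar\E$, the variable $h_i-\kappa^*W_i$ is centered, with variance at most $K(s+W_i^2)/n$. As $(\log\Phi)''\ge-1$, the first expectation is at least $\log M-Cs$. We also get $\bar\E\sum_i(1+|h_i|)^2\le Cn$.

Given $h_i$, the variable $\xi_i$ has density at most $1+|h_i|$, by \eqref{eq_mills}. By \eqref{eq_f}, the second expectation is at least $-Cn\zeta$.

Given $h_i$, the second moment of $\xi_i$ is $1-h_im(h_i)$, so $\bar\E\|\xi\|^2\le Cn$. The vector $\xi$ is generated without using $\lambda$ or $N$, so it is independent of $H$. By Lemma \ref{lm_matrix}, the third expectation is
\[
-\tfrac12\bar\E\log\det H-\tfrac12\bar\E\,\xi^\top(H^{-1}-I)\xi\ge-Cn\delta .
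\]

In the fourth step of the construction, $v_J$ has conditional covariance at most $\Lambda$. Its conditional mean $\bar v$ satisfies $\bar v^\top\Lambda^{-1}\bar v=\xi^\top H^{-1}\xi$. Thus $\bar\E\|v_J\|^2\le8+n^{-1}\bar\E\,\xi^\top H^{-1}\xi\le C$, and so $\bar\E\|v_S\|^2\le C$. By concavity of the logarithm, the last expectation is at least
\[
s\log\big(c\sqrt{d/n}\big)-\frac{\nu+1}2\,s\log\Big(1+\frac{Cd}s\Big)\ge-Cs\log\frac{ed}s .
\]
Substituting these bounds in \eqref{eq_var} proves the lemma.
\end{proof}

\begin{lemma}\label{lm_upper}
There are constants $c_0,c_2>0$ such that on $\Omega$, for every $v$ with $\|b\|\ge1/2$,
\begin{align}
\EW L(v)&\le Me^{CT},\label{eq_ann1}\\
\EW[L(v)e^{-\Gamma}]&\le M\exp\Big\{CT-c_2n\min\{1,(\kappa(v)-\kappa^*)^2+\omega(v)\}+\gamma\ell k(v)+Cny(z,b)^2\Big\}.\label{eq_ann2}
\end{align}
\end{lemma}

\begin{proof}
We drop the arguments of $\rho(v)$, $\kappa(v)$, $\omega(v)$, $k(v)$ and $y(z,b)$. By \eqref{eq_rho}, $\rho\ge1/(2\sqrt K)$.

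\emph{Step 1: comparison with the probit likelihood.} Let $\zeta'=2\sqrt K\zeta$ and $F(h)=\E\Phi(h+\zeta'U)$, where $U$ is standard exponential. This function is a convolution of log-concave functions, so it is log-concave. By \eqref{eq_f}, $\E f(\rho(h+\xi))\le F(h)$ for a standard normal $\xi$. We claim that
\begin{equation}\label{eq_F}
0\le\log F(h)-\log\Phi(h)\le2\zeta'(1+|h|)^3 .
\end{equation}
Let $x=\zeta'(1+|h|)$. If $x\le1/2$, concavity of $\log\Phi$ gives $F(h)/\Phi(h)\le\E e^{xU}\le e^{2x}$. If $x>1/2$, use $F\le1$ and \eqref{eq_mills}. This proves the claim.

Put $Q(\kappa,x)=\sum_i\log F(\kappa W_i-x)-\log M$, so that $\EW L(v)\le Me^{Q(\kappa,0)}$. For $|\kappa-\kappa^*|\le1$, Taylor's formula and the definition of $\chi$ give
\[
\sum_i\log\Phi(\kappa W_i)-\log M\le(\kappa-\kappa^*)\Xi-2c_1n(\kappa-\kappa^*)^2\le\frac{\Xi^2}{4c_1n}-c_1n(\kappa-\kappa^*)^2 .
\]
If also $|x|\le1+K$, then \eqref{eq_F} and the concavity of $\log\Phi$ yield
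\begin{equation}\label{eq_Q}
Q(\kappa,x)\le C_*T-c_1n(\kappa-\kappa^*)^2-x\sum_im(\kappa W_i),
\end{equation}
with a constant $C_*$ that does not depend on $c_0$. Choose $c_0=c_1/(2C_*)$. Then $Q(\kappa^*\pm1,0)\le-c_1n/2$, while $Q(\kappa^*,0)\ge0$. By concavity, $Q(\kappa,0)\le-c_1n/2$ whenever $|\kappa-\kappa^*|\ge1$. This proves \eqref{eq_ann1}, and also \eqref{eq_ann2} for $|\kappa-\kappa^*|\ge1$ and any $c_2\le c_1/2$.

\emph{Step 2: penalizing misplaced spikes.} Let $|\kappa-\kappa^*|\le1$. Put $t=\gamma c_1/(8K^2)$ and $\mu=\langle z,v\rangle/\rho^2$. Exponential tilting shifts the mean of a Gaussian vector, which gives
\[
\EW\big[L(v)e^{-tV^\top z/\rho}\big]\le M\exp\{nt^2\omega/2+Q(\kappa,t\mu)\}.
\]
By \eqref{eq_rho}, $|\mu|\le\sqrt\omega\le1+K$. Moreover,
\[
\mu=\omega+\sqrt\omega\,y/\rho\ge\omega/2-2Ky^2,\qquad c_1n\le\sum_im(\kappa W_i)\le Cn .
\]
Since $t\le c_1/2$, inequality \eqref{eq_Q} now gives
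\begin{equation}\label{eq_tilt}
\EW\big[L(v)e^{-tV^\top z/\rho}\big]\le M\exp\{C_*T-c_1n(\kappa-\kappa^*)^2-tc_1n\omega/4+Cny^2\}.
\end{equation}
It remains to remove the tilt. We have $V^\top u=0$. The vector $z-a(z)u$ has norm at most $\sqrt K\rho(z)$ and is supported on a set $S'$ of $s+k$ indices. By the definition of $\Gamma$, $\|V_{S'}\|^2\le Kn(4\ell(s+k)+\Gamma)$. Therefore
\[
\frac{tV^\top z}\rho\le t\sqrt{K\omega}\,\|V_{S'}\|\le\frac{tc_1n\omega}8+\frac{2tK}{c_1n}\|V_{S'}\|^2\le\frac{tc_1n\omega}8+\gamma\ell(s+k)+\Gamma .
\]
Combining this with \eqref{eq_tilt} and $\ell s\le T$ proves \eqref{eq_ann2}, with $c_2=tc_1/8$.
\end{proof}

\subsection{Proofs of Section \ref{sc_class}}

For a fixed classifier $\eta$, let $\mathsf d(\eta,\eta^*)=\Prob(\eta(X)\ne\eta^*(X))$. Between two linear classifiers, this distance is a fixed multiple of their angle in the inner product given by $\Sigma$. We have
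\[
R(\eta)-R(\eta^*)=\E\big[\tanh(B|u^\top X|/2)\,\one\{\eta(X)\ne\eta^*(X)\}\big].
\]
The first factor is below $x$ with probability at most $Cx$. So the right side is at least $x(\mathsf d(\eta,\eta^*)-Cx)$ for every $x>0$, and
\begin{equation}\label{eq_margin}
R(\eta)-R(\eta^*)\ge c\,\mathsf d(\eta,\eta^*)^2 .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm_class}]
Using $\tanh x\le x$,
\[
R(\eta_\theta)-R(\eta^*)\le\frac B4\E\big[|u^\top X|-u^\top X\,\eta_\theta(X)\big]=\frac B4\E|u^\top X|\,(1-\cos\varphi(\theta))\le\frac B8\varphi(\theta)^2 .
\]
Theorem \ref{thm_mean} gives the first bound. Next, $R(\eta_\theta)=\E\Phi(-W\cot\varphi(\theta))$ depends only on the angle. It is Lipschitz in the angle, since $|R(\eta)-R(\eta')|\le\mathsf d(\eta,\eta')$. Its value at $\varphi^*$ is $R^\circ$, which exceeds $R(\eta^*)$ by \eqref{eq_margin}. Theorem \ref{thm_draw} and Cauchy--Schwarz give the second bound.
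\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
(i) By the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Massart}, there are at least $\max\{3,(ed/s)^{cs}\}$ vectors $w\in\{0,1\}^{d-1}$ with $s-1$ ones and pairwise Hamming distances at least $(s-1)/2$. For $0<h\le1$, let $u_w$ be the positive multiple of $(1,hw/\sqrt{s-1})$ with $u_w^\top\Sigma u_w=1$. The pairwise angles of these vectors lie between $ch$ and $Ch$. The Kullback--Leibler divergence between two of the laws of the sample is at most
\[
\frac{nB^2}8(u_w-u_{w'})^\top\Sigma(u_w-u_{w'})\le Cnh^2 .
\]
Take $h^2=c\min\{1,s\log(ed/s)/n\}$ with $c$ small. By Fano's inequality, there is a $w$ under which $\mathsf d(\tilde\eta,\eta^*)\ge ch$ with probability at least $c$. Conclude with \eqref{eq_margin}.

(ii) If $a(\tilde\theta)\le0$, the angle is at least a right angle. Otherwise, the constraints $a(\tilde\theta)W_i+G_i^\top\tilde\theta>0$ imply
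\[
a(\tilde\theta)^2\sum_i(W_i)_-^2\le\sum_i(G_i^\top\tilde\theta)^2\le\|\mathbf G\|^2\rho(\tilde\theta)^2 .
\]
Here $\mathbf G$ is an $n\times d$ standard Gaussian matrix, independent of the $W_i$, such that the $G_i^\top$ are the rows of $\mathbf G\Sigma_0^{1/2}$. We have $\E\|\mathbf G\|\le2\sqrt d$. By the Paley--Zygmund inequality, $\sum_i(W_i)_-^2\ge cn$ with probability at least $c$. Hence $\varphi(\tilde\theta)^2\ge cn/d$ with probability at least $c$, and \eqref{eq_margin} completes the proof.
\end{proof}

\end{document}
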